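# Private Principal Component Analysis against Incoherent Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under entry-level differential privacy, the error of principal component analysis (PCA) grows polynomially with the dimension in the worst case. Existing nearly dimension-free guarantees assume that the eigenvectors of the input are incoherent and that its spectrum has a gap or decays. Hardt and Roth (2013) asked whether a weaker notion of coherence suffices. We show that it is enough for the *benchmark* to be incoherent. Given any symmetric $n\times n$ matrix $A$, our polynomial-time $(\varepsilon,\delta)$-private algorithm returns a $k$-dimensional subspace that captures as much of $A$ as the best subspace of coherence $\mu$, up to an additive error $\tilde O(k\sqrt{\mu k}/\varepsilon)$. The output has coherence $O(\mu\log n)$, and no condition is placed on the eigenvectors or eigengaps of $A$. We prove a lower bound that matches in $k$, $\mu$ and $\varepsilon$ up to logarithmic factors. A computationally inefficient mechanism attains the same rate under pure privacy, and is optimal up to a constant for bounded $k$.

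## 1 Introduction

PCA is often applied to matrices whose entries are sensitive, such as ratings or the edges of a social network. Protecting each entry costs order $\sqrt n/\varepsilon$ in the Rayleigh quotient in the worst case, which exceeds the norm of many sparse matrices. Hardt and Roth (2013) replaced $n$ by the coherence of the input, assuming that all its singular vectors are spread out and that its spectrum decays. Their first open problem asks whether a weaker notion of coherence can play this role. d'Orsi and Novikov (2025) showed that the coherence of the leading eigenspace suffices when a gap separates it from the rest of the spectrum.

A network with a single hub shows what such results leave open. Let $A$ be the direct sum of a signal $\lambda uu^\top$ and the adjacency matrix of a star with $4\lambda^2$ leaves. Here $u$ is a unit vector with entries of equal size and unknown signs, and $\mathrm{polylog}(n)\ll\lambda\ll\sqrt n$. The top eigenvector of $A$ puts half of its mass on the hub. Every leading eigenspace therefore has nearly maximal coherence, and the resulting error bounds exceed $\|A\|$. Yet the direction of interest is as incoherent as it can be, up to a constant.

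We address this by moving the coherence requirement from the input to the comparator. The algorithm receives an arbitrary matrix and must compete with every incoherent subspace. Such a subspace need not be close to an invariant subspace of $A$, so the analyses of power iteration and of eigenvector perturbation do not apply.

Our method solves a sequence of entropy-regularized semidefinite programs. Its privacy rests on a separation property: a change to one entry of $A$ correlates weakly with the difference of any two incoherent solutions. Its accuracy rests on a resampling argument: after a noisy sketch of one solution is published, another solution of exactly the same value lies closer to the published subspace.

We make three contributions.

- **An efficient algorithm for arbitrary inputs.** Its error against all $\mu$-incoherent subspaces is $\tilde O(k\sqrt{\mu k}/\varepsilon)$, and it can adapt to unknown $\mu$. In particular, the top singular vector guarantee of Hardt and Roth holds, up to logarithms, with the coherence of the top singular pair alone and with no gap or decay.
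- **The same rate under pure privacy.** This mechanism is inefficient, but it preserves the coherence bound exactly.
- **A matching lower bound.** It holds even for algorithms that protect only single entries and may output coherent subspaces.

### 1.1 Related Work

**Private PCA.** Kapralov and Talwar (2013) and Dwork et al. (2014) obtained worst-case rates, which are polynomial in the dimension. Coherence-dependent bounds begin with Hardt and Roth (2012, 2013). Hardt and Price (2014) extended them to $k$ vectors under an eigengap, using the coherence of all eigenvectors. d'Orsi and Novikov (2025) bound the sine of the angle to the leading eigenspace by $\tilde O(\sqrt{k\mu_k}/(\varepsilon\cdot\mathrm{gap}))$, where $\mu_k$ is the coherence of that eigenspace. Nguyen et al. (2026) give a coherence-adaptive power iteration for row-level privacy; see also Le et al. (2026). Fan et al. (2026) release Laplacians of graphs of maximum degree $d$ with spectral error $\tilde O((nd)^{1/4})$.

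These bounds either grow polynomially with $n$ or depend on the eigenvectors of the input. Ours depends on the input only through the logarithm of its norm.

**Separation of low-rank and sparse matrices.** Chai and Fan (2024) proved that the difference $\Delta$ of two $\mu$-incoherent matrices of rank $r$ satisfies $\|\Delta\|_{\max}^2\lesssim(\mu r^3/n)\|\Delta\|_F^2$. They used this to absorb the cross term between low-rank and sparse estimation errors. We absorb a cross term in the same way, with the change in the data as the sparse matrix. Our convex relaxation requires a version without a rank bound, which we prove in the square-root metric.

**Private and semidefinite optimization.** The closest technique is that of Eliáš et al. (2020), who publish Gaussian sketches of the solution of a log-determinant-regularized cut relaxation. That program has a constant diagonal, corresponding to $k=\mu=1$ here. Chen et al. (2023) derive sensitivity from strong convexity, Feldman et al. (2020) use iterative localization, and Błasiok et al. (2019) use chaining for private query release. Matrix entropy was used for online PCA by Warmuth and Kuzmin (2008). Our resampling lemma combines Gaussian rank reduction (So et al., 2008), the range-finder analysis of Halko et al. (2011), and calibration weights (Deville and Särndal, 1992). Our rounding extends that of Nemirovski et al. (1999) and He et al. (2008) from vectors to subspaces.

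## 2 Problem Formulation

**Privacy.** Symmetric $n\times n$ matrices $A,A'$ are *adjacent* if $\|A-A'\|_1:=\sum_{ij}|A_{ij}-A'_{ij}|\le2$. They are *entry-adjacent* if they differ in a single symmetric pair of entries, by at most one. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathcal M(A)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal M(A')\in\mathcal E)+\delta$$
for all adjacent $A,A'$ and all events $\mathcal E$. Our lower bound needs this inequality only for entry-adjacent pairs.

**Incoherent benchmarks.** A *$k$-frame* is a matrix $U\in\mathbb R^{n\times k}$ with $U^\top U=I_k$. Its coherence is $\mu(U)=\frac nk\max_i(UU^\top)_{ii}\in[1,n/k]$. Frames of coherence one exist by the Schur–Horn theorem. Throughout, $1\le k<n$, $1\le\mu\le n/k$, and $\nu=\mu k/n$.

**Definition 1 (Regret).** The regret of a $k$-frame $V$ on the input $A$ is
$$\mathrm{Regret}_\mu(V)=\max_{U:\ \mu(U)\le\mu}\operatorname{tr}(U^\top AU)-\operatorname{tr}(V^\top AV).$$

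**Remark 1.** If some leading $k$-dimensional eigenspace has coherence at most $\mu$, the benchmark is the sum of the $k$ largest eigenvalues. In general it is not a spectral quantity. For $k=\mu=1$, it is the maximum of a quadratic form over $\{\pm n^{-1/2}\}^n$.

## 3 Polynomial-Time Private PCA for Arbitrary Inputs

We relax the set of incoherent projections to the convex set
$$\mathcal F(\nu')=\{Z:\ 0\preceq Z\preceq I,\ \operatorname{tr}Z=k,\ Z_{ii}\le\nu'\text{ for all }i\}.$$
The regularizer is the matrix entropy $H(Z)=\operatorname{tr}(Z-Z\log Z)$. In this section $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. The parameter $B\ge1$ is a public bound on $\|A\|$, and privacy holds even if this bound is wrong. For entries in $[-1,1]$ one can take $B=n$.

### 3.1 Entropic Subspace Expansion

For a sufficiently large absolute constant $C_m$, set
$$\Lambda=\log\frac{nB}{\beta\delta},\qquad T=\lceil\log_2(nB^2)\rceil,\qquad m=\lceil C_m(k+\Lambda^3)\rceil,$$
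$$\kappa=\frac{\sqrt{\log(1/\delta)}}{\varepsilon},\qquad\eta=180\,\kappa\sqrt{\mu mT},\qquad\sigma=\frac1{10\sqrt n}.$$

The algorithm grows a public subspace $\mathcal S_t$. Let $J_t$ be the projection onto $\mathcal S_t^\perp$. With $\nu_t=2\nu(1+t/T)$ and $\tau_t=k2^{-t}$, the feasible region in round $t$ is
$$\mathcal K_t=\{Z\in\mathcal F(\nu_t):\ \operatorname{tr}(J_tZ)\le\tau_t\}.$$
The objective is
$$f_t(Z)=\langle A,Z\rangle+\eta H(Z)+\eta k\,H(J_tZJ_t/\tau_t).\tag{1}$$

**Algorithm 1 (Entropic subspace expansion).** Start from $\mathcal S_0=\{0\}$.

1. For $t=0,\dots,T-1$:
   - Using a fixed deterministic solver, find $Z_t\in\mathcal K_t$ that maximizes $f_t$ within $\nu/\eta$. Put $R_t=J_tZ_tJ_t/\tau_t$.
   - Draw independent standard Gaussian matrices $\Omega_t,G_t\in\mathbb R^{n\times m}$. Publish $Y_t=R_t^{1/2}\Omega_t+\sigma G_t$.
   - Set $\mathcal S_{t+1}=\mathcal S_t+\operatorname{range}(Y_t)$.
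2. Publish $\tilde A=A+3\kappa(G+G^\top)$, where $G\in\mathbb R^{n\times n}$ is standard Gaussian.
3. Find $\hat Z$ that maximizes $\langle\tilde A,Z\rangle$ within $1$ over all $Z\in\mathcal F(11\nu)$ with range in $\mathcal S_T$.
4. Round $\hat Z$ to a $k$-frame $V$ as in Appendix A.4, and return $V$.

If a feasible region is empty or too thin to solve over (Appendix A.6), or if the rounding fails, the algorithm returns a fixed frame of coherence one. These decisions depend only on published quantities and fresh randomness.

### 3.2 Regret Analysis for Entropic Subspace Expansion

**Lemma 1 (Separation and curvature).** Let $Z,Z'\succeq0$ and $a=\|Z^{1/2}-Z'^{1/2}\|_F$.

(i) If all diagonal entries of $Z$ and $Z'$ are at most $\nu'$, then $\|Z-Z'\|_{\max}\le2\sqrt{\nu'}\,a$.

(ii) $H\big(\tfrac{Z+Z'}2\big)\ge\tfrac12H(Z)+\tfrac12H(Z')+\tfrac14a^2$.

**Lemma 2 (Sensitivity).** Fix $\mathcal S_t$. If $R_t$ and $R_t'$ are computed from adjacent inputs, then
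$$\|R_t^{1/2}-R_t'^{1/2}\|_F^2\le\frac{20\mu}{n\eta^2}.$$

**Lemma 3 (Resampling).** Condition on the rounds before $t$, and suppose that $Z_t$ is defined. With probability at least $1-\beta/(2T)$, there exists $Z^+\in\mathcal F(\nu_{t+1}-\nu/T)$ such that
$$\langle A,Z^+\rangle=\langle A,Z_t\rangle\qquad\text{and}\qquad\operatorname{tr}(J_{t+1}Z^+)\le\tau_{t+1}/2.$$

**Theorem 1 (Regret upper bound).** Algorithm 1 is $(\varepsilon,\delta)$-private and runs in polynomial time. Its output always satisfies $\mu(V)\le C\mu\log(en)$. If $\|A\|\le B$, then with probability at least $1-\beta$,
$$\mathrm{Regret}_\mu(V)\le\frac{Ck\sqrt{\mu(k+\Lambda^3)}\;\Lambda^3}{\varepsilon}=\tilde O\Big(\frac{k\sqrt{\mu k}}{\varepsilon}\Big).$$

**Corollary 1 (Unknown coherence).** There is a polynomial-time $(\varepsilon,\delta)$-private algorithm, with no coherence parameter, such that the following holds whenever $\|A\|\le B$. With probability at least $1-\beta$, simultaneously for all $k$-frames $U$,
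$$\operatorname{tr}(V^\top AV)\ge\operatorname{tr}(U^\top AU)-\tilde O\big(k\sqrt{\mu(U)k}/\varepsilon\big).$$

**Remark 2.** Let $M\in\mathbb R^{n\times n}$ have a top singular pair $(u_1,v_1)$, and put $\mu_1=n\max\{\|u_1\|_\infty^2,\|v_1\|_\infty^2\}$. Apply Corollary 1 with $k=1$ to $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. The output $(x,y)$ satisfies
$$\|My\|/\|y\|\ge2x^\top My\ge\sigma_1(M)-\tilde O(\sqrt{\mu_1}/\varepsilon).$$
If $y=0$, any unit vector meets the final bound. This answers the question of Hardt and Roth in their own error measure, with no spectral assumption.

Because the output is incoherent, small regret also gives recovery when sparse structure dominates the spectrum.

**Corollary 2 (Recovery under sparse interference).** Let $A=U\Sigma U^\top+S+W$, where $\mu(U)\le\mu$, $\Sigma\succeq\lambda I_k$ with $\lambda>0$, and $\|A\|\le B$. With probability at least $1-\beta$, Algorithm 1 satisfies
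$$\frac1k\|VV^\top-UU^\top\|_F^2\le\frac1\lambda\left(\tilde O\Big(\frac{\sqrt{\mu k}}\varepsilon\Big)+\frac{C\mu\log(en)}n\|S\|_1+4\|W\|\right).$$

**Remark 3.** In the example of the introduction, $\|S\|_1=8\lambda^2$ and $W=0$. For constant $\varepsilon$ and $\delta=n^{-O(1)}$, the error in Corollary 2 tends to zero.

### 3.3 Challenges and Proof Sketch

The first difficulty is that the relaxation destroys separation in Frobenius norm. Two points of $\mathcal F(\nu)$ near $(k/n)I$ can differ in just one pair of entries. Lemma 1 restores separation in the square-root metric, in which entropy is also strongly concave. Let $a$ and $b$ be the square-root distances between the two versions of $Z_t$ and of $R_t$. For exact maximizers, optimality gives
$$\eta(a^2+kb^2)\le\langle A-A',Z_t-Z_t'\rangle\le8\sqrt\nu\,a.$$
The term $\eta a^2$ absorbs the cross term and leaves a bound on $b$.

The second difficulty is that $Z_t$ may have many tiny eigenvalues, which the privacy noise hides. We therefore never estimate $Z_t$. In the analysis, we replace its diffuse part by a weighted empirical covariance of the Gaussian vectors that produced $Y_t$. The weights preserve both the trace and the objective exactly. An approximate match would incur an error proportional to $\|A\|$.

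The third difficulty is that one round locates a solution only to constant relative accuracy. The last term of (1) regularizes the unpublished part at its own scale $\tau_t$. Lemma 2 is therefore uniform in $t$, and every round halves the unpublished mass at the same privacy cost. After $T$ rounds, the problem lies essentially in a subspace of dimension $\tilde O(k)$, on which entrywise noise is small.

## 4 Pure Privacy and the Minimax Rate

We now drop the computational requirement and take $\delta=0$. Let $\mathcal P=\{UU^\top:\mu(U)\le\mu\}$, and measure diameters in $\|\cdot\|_{\max}$. The set $\mathcal P$ is compact and has diameter at most $2\nu$.

### 4.1 A Chained Exponential Mechanism

Let $N(d)$ be the least number of parts of diameter at most $d$ into which $\mathcal P$ can be partitioned. Put
$$d_j=2\nu\,2^{-j},\qquad h_j=1+\log N(d_j),\qquad\Psi=\sum_{j\ge1}\sqrt{d_jh_j},\qquad\varepsilon_j=\frac{\varepsilon\sqrt{d_jh_j}}{\Psi}.$$
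For a nonempty set $\mathcal C\subseteq\mathcal P$, write $s_A(\mathcal C)=\sup_{P\in\mathcal C}\langle A,P\rangle$.

**Algorithm 2 (Chained selection).** Start from $\mathcal C_0=\mathcal P$. For $j=1,2,\dots$:

1. Intersect $\mathcal C_{j-1}$ with a fixed partition that attains $N(d_j)$.
2. Choose a nonempty part $\mathcal C_j$ with probability proportional to $\exp\big(\varepsilon_js_A(\mathcal C_j)/(4d_j)\big)$.

Return a frame $V$ such that $VV^\top$ is the common point of the closures of the sets $\mathcal C_j$.

**Remark 4.** Each step is an exponential mechanism (McSherry and Talwar, 2007). Stopping at level $j$ and returning a fixed point of $\mathcal C_j$ adds at most $d_j\|A\|_1$ to the regret bound.

### 4.2 Regret Analysis and Lower Bound

**Lemma 4 (Metric entropy).** $\Psi^2\le Ck\sqrt{\mu k}\,\min\{\sqrt k,\ \log(en)\log^2(2k)\}$.

**Theorem 2 (Pure privacy).** Algorithm 2 is $(\varepsilon,0)$-private, and $\mu(V)\le\mu$. For every symmetric $A$,
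$$\mathbb E\,\mathrm{Regret}_\mu(V)\le\frac{Ck\sqrt{\mu k}}{\varepsilon}\min\{\sqrt k,\ \log(en)\log^2(2k)\}.$$

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $k\le cn$, $6\le\mu\le n/k$, $\varepsilon\le1/100$ and $\delta\le\varepsilon/n$. Suppose that a mechanism outputs a $k$-frame and is $(\varepsilon,\delta)$-private for entry-adjacent inputs. Then some $A$ with $\|A\|_{\max}\le1/\varepsilon$ satisfies
$$\mathbb E\,\mathrm{Regret}_\mu(V)\ge c\,k\sqrt{\mu k}/\varepsilon.$$

**Remark 5.** In this range, the minimax regret is $\tilde\Theta(k\sqrt{\mu k}/\varepsilon)$. For bounded $k$ it is $\Theta(\sqrt\mu/\varepsilon)$. Regret never exceeds $2kB$, so Theorem 1 with $\beta=1/(2B)$ also bounds the expected regret. Algorithm 1 is therefore optimal up to logarithmic factors.

### 4.3 Challenges and Proof Sketch

A single exponential mechanism pays for the sensitivity $\nu$ in each of roughly $nk$ dimensions. Its usual analysis gives $\tilde O(\mu k^2/\varepsilon)$, which is too large by a factor $\sqrt{\mu k}$. Chaining avoids this product. Coarse choices are sensitive but involve few candidates. Fine choices involve many candidates, but a change to the data shifts all their scores by almost the same amount. The two effects balance at diameter about $\sqrt{\nu/n}$.

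For the lower bound, we hide order $kn$ random signs at random positions. An incoherent frame that knows the signs collects value of order $k\sqrt{\mu k}/\varepsilon$. A private output is nearly independent of each hidden entry, so it collects only a small fraction of that value.

## 5 Discussion

The cost of entry-level privacy in PCA is determined by the coherence of the subspaces one competes with, whatever the eigenvectors of the input may be. Two gaps between our algorithms remain. We do not know whether the rate of Theorem 2 can be reached in polynomial time with $\delta=0$. We also do not know whether the dependence on $\log B$, which is absent from Theorem 2, can be removed from Theorem 1.

Our guarantee concerns the total value captured by $k$ directions. It would be useful to match each eigenvalue of $U^\top AU$ separately with error $\tilde O(\sqrt{\mu k}/\varepsilon)$, and to replace the semidefinite programs by a first-order method.

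---

# Supplementary Material

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $M^\dagger$ is the pseudoinverse. Absolute constants $C,c$ may change between occurrences, and $\lesssim$ hides such a constant. The notation $\tilde O$ hides powers of $\Lambda$.

**Standard facts.** Let $G$ be a standard Gaussian matrix with $m$ columns, and let $M,M'$ be fixed. Each of the next three statements fails with probability at most $2e^{-\ell}$ (Halko et al., 2011, Section 10; Vershynin, 2012, Corollary 5.35).

- **(F1)** $\|MG\|\le\|M\|_F+\|M\|(\sqrt m+\sqrt{2\ell})$.
- **(F2)** $\|MGM'\|_F\le\|M\|_F\|M'\|_F+\sqrt{2\ell}\,\|M\|\,\|M'\|$.
- **(F3)** If $G$ has $r\le m$ rows, its singular values are within $\sqrt r+\sqrt{2\ell}$ of $\sqrt m$.

We also use hypercontractivity (O'Donnell, 2014).

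- **(F4)** A polynomial $q$ of degree at most two in independent Gaussian or Rademacher variables satisfies $\|q\|_{L^p}\le(p-1)\|q\|_{L^2}$ for $p\ge2$. Hölder's inequality with $p=4$ then gives $\mathbb E|q|\ge\|q\|_{L^2}/9$.

## A Regret Analysis for Entropic Subspace Expansion

The proof of Theorem 1 has four steps.

1. Bound the sensitivity of each round and deduce privacy (A.1 and A.2).
2. Show that each new feasible region retains the value of the previous solution (A.3).
3. Round the final solution and add up the losses (A.4 and A.5).
4. Verify the running time (A.6).

Throughout, $\ell=C_\ell\Lambda$, where $C_\ell$ is a large absolute constant chosen before $C_m$. Since $T\le4\Lambda$, we may assume that $m$ exceeds any fixed multiple of $k+T^2\ell$.

### A.1 Separation and sensitivity

**Proof of Lemma 1.** Put $D=Z^{1/2}-Z'^{1/2}$. Then $Z-Z'=Z^{1/2}D+DZ'^{1/2}$, so
$$|(Z-Z')_{ij}|\le\|Z^{1/2}e_i\|\,\|De_j\|+\|De_i\|\,\|Z'^{1/2}e_j\|\le2\sqrt{\nu'}\,a.$$
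This proves (i).

For (ii), let $M=(Z+Z')/2$ and restrict all matrices to the range of $M$. Let $(p_i,x_i)$ and $(q_j,y_j)$ be the eigenpairs of $Z$ and $M$. The inequality $\log x\ge1-1/x$ at $x=\sqrt{p/q}$ gives $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, which also holds at $p=0$. Hence
$$\operatorname{tr}(Z\log Z-Z\log M-Z+M)=\sum_{i,j}\langle x_i,y_j\rangle^2\Big(p_i\log\frac{p_i}{q_j}-p_i+q_j\Big)\ge\|Z^{1/2}-M^{1/2}\|_F^2.$$
Add the same inequality for $Z'$. The left sides sum to $2H(M)-H(Z)-H(Z')$, and the right sides sum to at least $a^2/2$. ∎

**Proof of Lemma 2.** Drop the index $t$, and let $f,f'$ be the objectives for $A,A'$. Put $a=\|Z^{1/2}-Z'^{1/2}\|_F$ and $b=\|R^{1/2}-R'^{1/2}\|_F$. The midpoint of $Z$ and $Z'$ is feasible, so Lemma 1(ii) gives
$$f(Z)+\frac\nu\eta\ge f\Big(\frac{Z+Z'}2\Big)\ge\frac{f(Z)+f(Z')}2+\frac\eta4(a^2+kb^2).$$
Add the corresponding inequality for $f'(Z')$. The difference $f-f'$ is the linear function $\langle A-A',\cdot\rangle$. Lemma 1(i), with $\nu_t\le4\nu$, therefore yields
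$$\eta(a^2+kb^2)\le\langle A-A',Z-Z'\rangle+\frac{4\nu}\eta\le8\sqrt\nu\,a+\frac{4\nu}\eta\le\eta a^2+\frac{20\nu}\eta.$$
Thus $b^2\le20\nu/(k\eta^2)=20\mu/(n\eta^2)$. ∎

### A.2 Privacy

We bound an exponential moment of the privacy loss, as in Abadi et al. (2016). Consider the larger transcript consisting of all pairs $(\Omega_t,Y_t)$ and the matrix $A+6\kappa G$. The output is a post-processing of this transcript.

Fix adjacent $A,A'$. Let $\mathcal L$ be the log-likelihood ratio of the transcript, drawn under $A$. Put $\lambda=2\log(1/\delta)/\varepsilon\ge1$, so that $\lambda^2=4\kappa^2\log(1/\delta)$. For two spherical Gaussians of equal variance whose means are $s$ standard deviations apart, the $\lambda$-th moment of the likelihood ratio is $e^{\lambda(\lambda+1)s^2/2}\le e^{\lambda^2s^2}$.

Given the past, $D=R_t^{1/2}-R_t'^{1/2}$ is fixed and $\Omega_t$ is fresh. By Lemma 2,
$$\frac{\lambda^2\|D\|_F^2}{\sigma^2}\le\frac{2000\lambda^2\mu}{\eta^2}\le\frac{\log(1/\delta)}{4mT}\le\frac14.$$
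Let $s_i$ be the singular values of $D$. Using $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$, the conditional moment of round $t$ is at most
$$\mathbb E\exp\frac{\lambda^2\|D\Omega_t\|_F^2}{\sigma^2}=\prod_i\Big(1-\frac{2\lambda^2s_i^2}{\sigma^2}\Big)^{-m/2}\le\delta^{-1/(2T)}.$$
Since $\|A-A'\|_F\le2$, the last release contributes at most $\exp(\lambda^2/(9\kappa^2))\le\delta^{-1/2}$. Releases skipped after an early stop contribute a factor of one.

Therefore $\mathbb Ee^{\lambda\mathcal L}\le1/\delta$, and Markov's inequality gives $\mathbb P(\mathcal L>\varepsilon)\le e^{-\lambda\varepsilon}/\delta=\delta$. This implies $(\varepsilon,\delta)$-privacy.

### A.3 Resampling

**Lemma 5 (Exact calibration).** Let $x_1,\dots,x_m$ be independent samples from $N(0,\Sigma)$. Let $\theta\in(0,1)$ and $m\ge C\ell/\theta^2$. With probability at least $1-Ce^{-\ell}$, there are weights $\alpha_l\in[1-\theta,1+\theta]$ such that $\hat\Sigma=\frac1m\sum_l\alpha_lx_lx_l^\top$ satisfies
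$$\operatorname{tr}\hat\Sigma=\operatorname{tr}\Sigma,\qquad\langle A,\hat\Sigma\rangle=\langle A,\Sigma\rangle.$$

**Proof.** The case $\Sigma=0$ is trivial. Otherwise, take an orthonormal basis of the span of $\|x\|^2$ and $x^\top Ax$ in $L^2(N(0,\Sigma))$. Let $\zeta_l\in\mathbb R^p$, with $p\le2$, collect the values of this basis at $x_l$. It suffices to arrange that $\frac1m\sum_l\alpha_l\zeta_l=\mathbb E\zeta_1$.

By (F4), for every unit vector $u$ the variable $\langle u,\zeta_1\rangle$ has subexponential norm $O(1)$ and mean absolute value at least $1/9$. Also $\mathbb E\|\zeta_1\|\le\sqrt2$. Fix a $1/40$-net of constant size for the unit sphere of $\mathbb R^p$, and write $\bar\zeta=\frac1m\sum_l\zeta_l$. By Bernstein's inequality, with probability at least $1-Ce^{-\ell}$,
$$\|\bar\zeta-\mathbb E\zeta_1\|\le\frac\theta{20},\qquad\frac1m\sum_l\|\zeta_l\|\le2,\qquad\frac1m\sum_l|\langle u,\zeta_l\rangle|\ge\frac1{10}\ \text{ for all $u$ in the net}.$$
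The last average is then at least $1/20$ for every unit vector $u$.

The convex set $\{\frac1m\sum_l\gamma_l\zeta_l:\ |\gamma_l|\le\theta\}$ thus has support function at least $\theta/20$ in every unit direction. It therefore contains $\mathbb E\zeta_1-\bar\zeta$. Take $\alpha_l=1+\gamma_l$ for the corresponding coefficients. ∎

**Proof of Lemma 3.** Write $Z,J,\tau,Y$ for the quantities of round $t$, and put $J_+=J_{t+1}$.

*Representation of the release.* By polar decomposition, $JZ^{1/2}=(JZJ)^{1/2}O$ for an orthogonal matrix $O$ determined by $Z$ and $J$. The matrix $\Gamma=O^\top\Omega_t$ is standard Gaussian, and
$$\sqrt\tau\,Y=JZ^{1/2}\Gamma+E,\qquad E=\sqrt\tau\,\sigma G_t.$$

Let $Q\in\mathbb R^{n\times r}$ contain the eigenvectors of $Z$ with eigenvalues above $1/8$, so that $r\le8k$. Put $F=Z^{1/2}Q$ and $\Sigma=Z-FF^\top$. Then $\|\Sigma\|\le1/8$, and the ranges of $F$ and $\Sigma$ are orthogonal. Moreover,
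$$Z^{1/2}\Gamma=F\Gamma_0+X,\qquad\Gamma_0=Q^\top\Gamma,\qquad X=\Sigma^{1/2}\Gamma.$$
The matrices $\Gamma_0$, $X$ and $E$ are independent. If $r=0$, the terms involving $F$ are absent.

*Construction.* Apply Lemma 5 to the columns of $X$ with $\theta=1/(10T)$, and set
$$Z^+=FF^\top+\hat\Sigma.$$
Then $Z^+\succeq0$, $\operatorname{tr}Z^+=k$ and $\langle A,Z^+\rangle=\langle A,Z\rangle$.

*Spectral constraint.* By (F1),
$$\|X\|\le\sqrt k+(\sqrt m+\sqrt{2\ell})/\sqrt8\le\sqrt{m/2}.$$
Hence $\hat\Sigma\preceq I$. Its range is orthogonal to that of $F$, so $Z^+\preceq I$.

*Diagonal constraint.* Applying (F2) to each row gives $\|e_i^\top X\|^2\le(1+\theta)m\Sigma_{ii}$ for all $i$. Hence
$$Z^+_{ii}\le(1+\theta)^2\nu_t\le\nu_t+\frac{\nu_t}{4T}\le\nu_{t+1}-\frac\nu T.$$

*Mass outside the new subspace.* Since $J_+Y=0$ and $J_+J=J_+$,
$$J_+F\Gamma_0=-J_+(JX+E).\tag{2}$$
By (F3), the singular values of $\Gamma_0$ lie in $[\sqrt m/2,2\sqrt m]$. The columns of $JX+E$ are independent of $\Gamma_0$. They are i.i.d. Gaussian with covariance $J\Sigma J+\tau\sigma^2I$, whose trace is at most $2\tau$. Multiply (2) on the right by $\Gamma_0^\dagger$, and apply (F2) conditionally on $\Gamma_0$:
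$$\|J_+F\|_F\le\|(JX+E)\Gamma_0^\dagger\|_F\le\sqrt{2\tau}\cdot\frac{2(\sqrt r+\sqrt{2\ell})}{\sqrt m}\le\frac{\sqrt\tau}{10}.$$

Fact (F2) also gives $\|E\|_F\le2\sigma\sqrt{\tau nm}=\sqrt{\tau m}/5$. Using (2) again,
$$\|J_+X\|_F\le\|J_+F\|_F\|\Gamma_0\|+\|E\|_F\le\tfrac25\sqrt{\tau m}.$$
Consequently,
$$\operatorname{tr}(J_+Z^+)\le\|J_+F\|_F^2+\frac{1+\theta}m\|J_+X\|_F^2\le(0.01+0.176)\,\tau\le\frac{\tau_{t+1}}2.$$

The total failure probability is at most $Cne^{-\ell}\le\beta/(2T)$. ∎

### A.4 Rounding

**Lemma 6.** Given $Z\in\mathcal F(\nu')$ and a symmetric matrix $M$, one can sample in polynomial time a $k$-frame $V$ whose range lies in that of $Z$. With probability at least $1/648$, it satisfies
$$\operatorname{tr}(V^\top MV)\ge\langle M,Z\rangle\qquad\text{and}\qquad\max_i(VV^\top)_{ii}\le2\nu'\log(1296n).$$

**Proof.** Write $Z=\sum_az_aw_aw_a^\top$ with orthonormal $w_a$ and $z_a\in(0,1]$. Since $\sum_az_a=k$, the Schur–Horn theorem provides a rank-$k$ projection with diagonal $(z_a)$. It can be constructed in polynomial time (Dhillon et al., 2005). Factoring it gives vectors $\phi_a\in\mathbb R^k$ with $\|\phi_a\|^2=z_a$ and $\sum_a\phi_a\phi_a^\top=I_k$.

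For independent uniform signs $\xi_a$, set
$$V=\sum_a\xi_aw_a\phi_a^\top.$$
Then $V^\top V=I_k$ and $\mathbb E\,VV^\top=Z$.

The polynomial $q=\operatorname{tr}(V^\top MV)-\langle M,Z\rangle$ has degree at most two and mean zero. By (F4) and Cauchy–Schwarz,
$$\|q\|_{L^2}/18\le\mathbb E\max\{q,0\}\le\|q\|_{L^2}\,\mathbb P(q>0)^{1/2}.$$
Thus $\mathbb P(q\ge0)\ge1/324$, and this also holds if $q\equiv0$.

Row $i$ of $V$ is a Rademacher sum of vectors whose squared norms add up to $Z_{ii}\le\nu'$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\mathbb P((VV^\top)_{ii}>s\nu')\le2e^{-s/2}$. With $s=2\log(1296n)$, the union bound over rows costs $1/648$. ∎

Step 4 of Algorithm 1 applies Lemma 6 to $\hat Z$ and $\tilde A$ up to $\lceil648\ell\rceil$ times. It returns the first frame that satisfies both inequalities. The step fails with probability at most $e^{-\ell}$, and every output has $\mu(V)\le22\mu\log(1296n)$.

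### A.5 Regret decomposition

Work on the event that the conclusion of Lemma 3 holds in every round. This event has probability at least $1-\beta/2$.

*Loss in the rounds.* Let $v_t=\max_{Z\in\mathcal K_t}\langle A,Z\rangle$. Since $\mathcal K_0=\mathcal F(2\nu)$, the value $v_0$ is at least the benchmark in Definition 1.

The function $x-x\log x$ is nonnegative, increasing and concave on $[0,1]$. Each of the two regularization terms in (1) therefore lies in $[0,\eta k\log(en)]$ on $\mathcal K_t$. By Lemma 3,
$$v_{t+1}\ge\langle A,Z_t\rangle\ge v_t-2\eta k\log(en)-\nu/\eta.$$
Since $\nu\le1\le\eta$, it follows that
$$v_T\ge v_0-3T\eta k\log(en).\tag{3}$$

*Restriction to the final subspace.* Let $Z$ attain $v_T$. Put $\Pi=I-J_T$ and $d=\dim\mathcal S_T$. Almost surely $k<d\le mT$. Also
$$\tau:=\operatorname{tr}(J_TZ)\le k/(nB^2)\le\nu.$$
Define
$$Z^\circ=\Pi Z\Pi+\frac{\tau}{d-k+\tau}\,(\Pi-\Pi Z\Pi).$$
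The second term is positive semidefinite with trace $\tau$. Hence $0\preceq Z^\circ\preceq\Pi$ and $\operatorname{tr}Z^\circ=k$. Using $\|J_TZ^{1/2}\|_F=\sqrt\tau$, we obtain
$$Z^\circ_{ii}\le(2\sqrt\nu+\sqrt\tau)^2+\tau\le10\nu,$$
$$\|Z-Z^\circ\|_*\le\|J_TZ\|_*+\|\Pi ZJ_T\|_*+\tau\le2\sqrt{k\tau}+\tau.$$
So $Z^\circ$ is feasible in Step 3, and $\|A\|\le B$ gives
$$\langle A,Z^\circ\rangle\ge v_T-3k.\tag{4}$$

*Final noise.* The matrix $G$ is independent of $\mathcal S_T$. Applying (F1) in an orthonormal basis of $\mathcal S_T$ shows that, with probability at least $1-2e^{-\ell}$,
$$\|\Pi(\tilde A-A)\Pi\|\le6\kappa(2\sqrt d+\sqrt{2\ell})\le\eta.$$
Both $VV^\top$ and $Z^\circ$ are positive semidefinite, have trace $k$, and have range in $\mathcal S_T$. When the rounding succeeds,
$$\operatorname{tr}(V^\top AV)\ge\langle\tilde A,\hat Z\rangle-k\eta\ge\langle A,Z^\circ\rangle-1-2k\eta.\tag{5}$$

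Combining (3)–(5), with probability at least $1-\beta$,
$$\mathrm{Regret}_\mu(V)\lesssim T\eta k\log(en)\lesssim k\kappa\sqrt{\mu m}\;T^{3/2}\log(en)\lesssim\frac{k\sqrt{\mu(k+\Lambda^3)}\,\Lambda^3}{\varepsilon}.$$

### A.6 Running time

We count real arithmetic operations, with Gaussian sampling, logarithms and eigendecompositions as primitives. Each optimization maximizes a concave function over a bounded set with an efficient separation oracle. The ellipsoid method returns a feasible near-maximizer in time polynomial in the dimension and in the logarithms of the objective range, the inverse accuracy and the inverse inradius (Grötschel et al., 1988).

It remains to bound the inradius within the relevant affine space. For $\mathcal K_0$, use the center $(k/n)I$.

For $t\ge1$, take the matrix $Z^+$ from the preceding round and use the center
$$(1-w)Z^++w(k/n)I,\qquad w=\tau_t/(4k).$$
Its eigenvalues lie in $[w/n,1-w/n]$. Its diagonal constraints have slack at least $\nu/T$, and its constraint on $\operatorname{tr}(J_tZ)$ has slack at least $\tau_t/4$.

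For Step 3, use the center $(1-\nu/2)Z^\circ+(\nu/2)(k/d)\Pi$. Its eigenvalues on $\mathcal S_T$ lie in $[\nu/(2n),1-\nu/(2n)]$, and its diagonal constraints have slack at least $\nu/2$.

Thus, as long as the conclusion of Lemma 3 has held, each region contains a ball of radius $r_0=(2nB)^{-C}$. Before solving, we run the ellipsoid method on the region alone. It either finds an inner ball of radius $r_0/2$ or certifies that none of radius $r_0$ exists. In the second case the algorithm returns the fixed frame. This test uses only published quantities and never stops a successful run.

For $\|A\|\le B$, the total time is polynomial in $n$, $\Lambda$ and $\log(1/\varepsilon)$. Other inputs add a polynomial dependence on $\log\|A\|$. This completes the proof of Theorem 1. ∎

### A.7 Proofs of the corollaries

**Proof of Corollary 1.** Let $K=1+\lceil\log_2n\rceil$. For $j=0,\dots,K-1$, run Algorithm 1 with coherence $\min\{2^j,n/k\}$, privacy parameters $(\varepsilon/(2K),\delta/K)$ and failure probability $\beta/(2K)$.

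Select one output by the exponential mechanism, with budget $\varepsilon/2$ and score $\operatorname{tr}(V^\top AV)$. This score has sensitivity at most two, so selection loses $O(\log(K/\beta)/\varepsilon)$ with probability at least $1-\beta/2$. Privacy follows by basic composition. For each $U$, some run used a coherence in $[\mu(U),2\mu(U)]$, and Theorem 1 for that run gives the claim. ∎

**Proof of Corollary 2.** Put $D=UU^\top-VV^\top$. Since $U^\top DU\succeq0$ and $\operatorname{tr}(U^\top DU)=\frac12\|D\|_F^2$,
$$\frac\lambda2\|D\|_F^2\le\langle U\Sigma U^\top,D\rangle\le\mathrm{Regret}_\mu(V)+\|S\|_1\|D\|_{\max}+2k\|W\|.$$
Theorem 1 bounds the regret and gives $\|D\|_{\max}\lesssim\nu\log(en)$. ∎

## B Pure Privacy and the Lower Bound

### B.1 Metric entropy

**Proof of Lemma 4.** The constant term in $h_j$ contributes $O(\sqrt\nu)=O(1)$ to $\Psi$, so it suffices to bound $\sum_j\sqrt{d_j\log N(d_j)}$. Fix one frame $U$ for each element of $\mathcal P$.

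*First bound.* Given $d$, put $\gamma=d/(4\sqrt{\nu k})$. Group the frames according to the integer matrix $z$ obtained by rounding $U/\gamma$ toward zero. Corresponding rows of two frames in one group differ by at most $2\gamma\sqrt k$ in Euclidean norm. Their projections therefore differ entrywise by at most $4\gamma\sqrt{\nu k}=d$.

We have $\|z\|_1\le\|z\|_F^2\le k/\gamma^2=nkx$, where $x=(d_\circ/d)^2$ and $d_\circ=4\sqrt{\nu k/n}$. For any $y\in(0,1)$, the number of such integer matrices is at most
$$y^{-nkx}\sum_{z\in\mathbb Z^{n\times k}}y^{\|z\|_1}=y^{-nkx}\Big(\frac{1+y}{1-y}\Big)^{nk}.$$
Taking $y=x/(1+x)$ gives
$$\log N(d)\le nk\big[x\log(1+1/x)+\log(1+2x)\big]\lesssim nk\min\{x^{3/4},x^{1/4}\}.$$
Since $nkd_\circ=4k^2\sqrt\mu$, we get
$$d\log N(d)\lesssim k^2\sqrt\mu\,\min\{x^{1/4},x^{-1/4}\}.$$
Along the sequence $d_j$, this decays geometrically on both sides of $d_\circ$. Hence $\Psi^2\lesssim k^2\sqrt\mu$.

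*Second bound.* Put $L=\log(en)$ and $d_*=\sqrt{\nu/n}\ge1/n$.

We have $\|UU^\top-U'U'^\top\|_{\max}\le2\|U-U'\|$. A volumetric net of the operator-norm unit ball thus gives $\log N(d)\le nk\log(C/d)$ for $d\le1$. The scales $d_j\le d_*$ therefore contribute
$$O\big(\sqrt{nkd_*L}\big)=O\big((k\sqrt{\mu k}\,L)^{1/2}\big).$$

For $d>d_*$, take a maximal family $U_1U_1^\top,\dots,U_MU_M^\top$ in $\mathcal P$ with pairwise distances greater than $d/2$. Then $N(d)\le M$. Choose an index $I$ uniformly, and observe
$$X=U_I+\gamma G,\qquad X'=U_I+\gamma G',$$
where $G,G'$ are independent standard Gaussian matrices.

The entries of $U_IG'^\top$ and $GU_I^\top$ are, given $I$, Gaussian with variance at most $\nu$. The entries of $GG'^\top$ are sums of $k$ independent centered subexponential variables. A union bound shows that, with probability at least $1/2$,
$$\|XX'^\top-U_IU_I^\top\|_{\max}\le C\big(\gamma\sqrt{\nu L}+\gamma^2\sqrt k\,L\big).$$
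Choose $\gamma^{-2}=C'(\nu L/d^2+\sqrt k\,L/d)$, with $C'$ large enough to make this at most $d/4$. Then $I$ can be decoded with probability at least $1/2$.

Comparison with pure noise bounds the mutual information between $I$ and $(X,X')$ by $k/\gamma^2$. Fano's inequality now gives
$$d\log N(d)\lesssim d+k\nu L/d+k^{3/2}L.$$
There are $O(\log(2\mu k))$ scales above $d_*$, and the square roots of the first two terms sum geometrically. Altogether,
$$\Psi^2\lesssim k^{3/2}L\big(\sqrt\mu+\log^2(2\mu k)\big)\lesssim k\sqrt{\mu k}\,L\log^2(2k).\qquad∎$$

### B.2 Proof of Theorem 2

*Privacy.* Fix adjacent $A,A'$ and condition on $\mathcal C_{j-1}$. On this set, the function $P\mapsto\langle A-A',P\rangle$ takes values in an interval of length at most $2d_{j-1}=4d_j$. The differences $s_A(\mathcal C)-s_{A'}(\mathcal C)$, over all parts $\mathcal C$, lie in the same closed interval. Each selection probability therefore changes by a factor of at most $e^{\varepsilon_j}$.

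Since $\sum_j\varepsilon_j=\varepsilon$, every finite prefix of the choices is $(\varepsilon,0)$-private. The monotone class theorem extends the inequality to the whole sequence, and hence to the output. Compactness gives $VV^\top\in\mathcal P$.

*Regret.* Suppose that one of $N$ scores $s_i$ is selected with probability $p_i\propto e^{s_i/\vartheta}$. Then
$$\sum_ip_is_i=\vartheta\log\sum_ie^{s_i/\vartheta}+\vartheta\sum_ip_i\log p_i\ge\max_is_i-\vartheta\log N.$$
The best part has score $s_A(\mathcal C_{j-1})$, so
$$\mathbb E\big[s_A(\mathcal C_{j-1})-s_A(\mathcal C_j)\big]\le4d_jh_j/\varepsilon_j.$$
These differences are nonnegative and telescope to the regret. Their expectations sum to at most $4\Psi^2/\varepsilon$, and Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 3

*The random input.* Put
$$N=\lfloor n/2\rfloor,\qquad s=\lceil n/(2\mu k)\rceil,\qquad w=\lfloor1/(100\varepsilon)\rfloor.$$
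For small enough $c$, we have $ks\le N$, $N\ge n/3$, $s\le n/(\mu k)$ and $w\ge1/(200\varepsilon)$.

For $a\le k$ and $j\le N$, draw $b_{aj}$ independently and uniformly from $\{\pm e_1,\dots,\pm e_s\}\subset\mathbb R^s$. Let $M\in\mathbb R^{ks\times N}$ have $wb_{aj}$ as the $a$-th block of its $j$-th column. Let $A$ be $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, padded with zeros to size $n$.

*The benchmark is large.* Let $X_{aj}$ be the sign of $b_{aj}$, so that $X\in\{\pm1\}^{k\times N}$ has independent uniform entries. Let $U_0\in\mathbb R^{ks\times k}$ have the normalized block indicators as its columns. Then $U_0^\top M=wX/\sqrt s$.

Theorem 5.39 of Vershynin (2012) gives $\sigma_{\min}(X)\ge\sqrt N-C\sqrt k-x$ with probability at least $1-2e^{-c'x^2}$. Since $1\le k\le cn$, we have $\sigma_{\min}(X)\ge\sqrt N/2$ with probability at least $1/2$.

On this event, $U_1=X^\top(XX^\top)^{-1/2}$ is a $k$-frame whose squared row norms are at most $4k/N$. Let $U$ be the zero-padded stack of $U_0/\sqrt2$ and $U_1/\sqrt2$. Its squared row norms are at most $\max\{1/(2s),2k/N\}\le\nu$, and
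$$\operatorname{tr}(U^\top AU)=\frac w{\sqrt s}\|X\|_*\ge\frac12wk\sqrt{N/s}.$$

The benchmark is always nonnegative. Indeed, fix any admissible frame of this stacked form, and choose the sign of its lower block to make its value nonnegative. The expected benchmark is therefore at least
$$\tfrac14wk\sqrt{N/s}.\tag{6}$$

*A private output has small value.* Let $p_{aj}\in\mathbb R^s$ be the block of $VV^\top$ in the position of $b_{aj}$. Then
$$\operatorname{tr}(V^\top AV)=2w\sum_{a,j}\langle b_{aj},p_{aj}\rangle,\qquad\sum_{a,j}\|p_{aj}\|^2\le k.$$

Replacing one $b_{aj}$ by an independent copy takes at most $2w$ entry-adjacent steps. By group privacy, the outputs on the two inputs are $(1/50,\delta')$-indistinguishable, where $\delta'\le2we^{1/50}\delta\le1/(40n)$.

Let $p'_{aj}$ be the corresponding block of the output on the modified input. Put $g=\langle b_{aj},p_{aj}\rangle$ and $g'=\langle b_{aj},p'_{aj}\rangle$, both of which lie in $[-1,1]$. The vector $p'_{aj}$ is independent of $b_{aj}$ and has the same law as $p_{aj}$. Thus $g'$ is symmetric, and $\mathbb Eg'^2=\mathbb E\|p_{aj}\|^2/s$.

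Condition on both inputs and apply indistinguishability to the positive and negative parts. After averaging, this gives
$$\mathbb Eg\le\sinh(1/50)\,\mathbb E|g'|+2\delta'\le\frac1{40}\sqrt{\frac{\mathbb E\|p_{aj}\|^2}s}+\frac1{20n}.$$
Sum over the $kN$ blocks and apply Cauchy–Schwarz. Since $N\le n/2$ and $s\le N$,
$$\mathbb E\operatorname{tr}(V^\top AV)\le2w\Big(\frac k{40}\sqrt{N/s}+\frac k{40}\Big)\le\frac1{10}wk\sqrt{N/s}.\tag{7}$$

By (6) and (7), the regret averaged over $A$ is at least $\frac3{20}wk\sqrt{N/s}$. Since $N/s\ge\mu k/3$ and $w\ge1/(200\varepsilon)$, some input in the support has expected regret at least $ck\sqrt{\mu k}/\varepsilon$. ∎
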